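# LIMITS ON RECOVERING A REGRESSION FUNCTION AND ITS DERIVATIVE FROM THE NEAREST NEIGHBOR MEDIAN CURVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y_i=g(i/n)+e_i$, where $g'$ and $g''$ are bounded and the errors are independent, with median 0 and densities bounded below near 0. Suppose that only the curve of medians of $h$ nearest neighbors is retained, with $h$ odd and $h=o(n)$. Among all estimators computed from this curve, the minimax uniform error is of order $h/n+(\log n/n)^{2/5}$ for $g$, and the square root of this for $g'$. For identically distributed errors the first rate is unchanged, while the second is $(\log n/n)^{1/5}$ if $h\le n^{4/5}$. For independent errors whose densities are also bounded above, both general rates persist when $h$ exceeds a large multiple of $(n^2\log n)^{1/3}$, but improve by a power of $n$ at a small multiple.

*Mathematics Subject Classification*: Primary 62G08; Secondary 62C20.

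*Key words and phrases*: Nearest neighbor median, estimation of derivative, minimax lower bound, broken sample.

## 1. Introduction

Let the data be

$$Y_i=g(x_i)+e_i,\qquad x_i=i/n,\quad 1\le i\le n, \tag{1}$$

where $g$ is unknown and the errors have median 0 and densities bounded below near 0. Let $\tilde g_{n,h}(x)$ be the median of the responses at the $h$ design points nearest to $x$. For independent and identically distributed (iid) errors and $h\sim n^{2/3}$, Yang (1998) showed that $\tilde g_{n,h}$ converges uniformly to a Lipschitz $g$ at the rate $n^{-1/3}$. If $g''$ is bounded, a difference quotient of $\tilde g_{n,h}$ converges to $g'$ at the rate $n^{-1/6}$. Both statements hold up to logarithmic factors. Their proofs rest on Hoeffding's inequality and extend to errors that are merely independent.

When $g''$ is bounded, the optimal exponents for the raw data are $2/5$ and $1/5$ (Stone, 1982). One may therefore ask whether a better treatment of the curve $\tilde g_{n,h}$, such as smoothing or bias correction, would improve Yang's rates.

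Earlier results do not settle this. Truong (1989) and Chaudhuri (1991) attain optimal rates by local constant and local polynomial median fits to the raw data. Brown, Cai and Zhou (2008) and Cai and Zhou (2009) process the medians of small disjoint bins, under smoothness conditions on the error density. Arias-Castro and Donoho (2009) give lower bounds for the risk of the median filter itself. We know of no lower bound, beyond those for the raw data, that covers every function of the overlapping medians. The difficulty is that consecutive windows differ in only one entering and one leaving observation, so the curve carries information about individual observations.

This paper gives such lower bounds, with matching upper bounds. For $h\asymp n^{2/3}$, the best uniform rates obtainable from the curve are as follows.

| Errors | $g$ | $g'$ |
|---|---|---|
| independent | $n^{-1/3}$ | $n^{-1/6}$ |
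| iid | $n^{-1/3}$ | $(\log n/n)^{1/5}$ |
| iid, density bounded above | $(\log n/n)^{2/5}$ | $(\log n/n)^{1/5}$ |

The lower bounds use the fact that, on a slope, certain responses can be permuted without changing any median. This links the problem to broken samples (DeGroot and Goel, 1980; Bai and Hsing, 2005) and uncoupled regression (Rigollet and Weed, 2019), in which the pairing of observations is lost. One construction also uses the idea that the margins of a $2\times2$ table say little about its interior (Plackett, 1977). Section 2 states the results, and Section 3 contains the proofs.

## 2. Assumptions and Main Results

Throughout, $h=h_n=2r+1$ is odd and $h/n\to0$. Observing $\tilde g_{n,h}$ on $[0,1]$ is equivalent to observing all the medians

$$m_t=\operatorname{med}(Y_{t-r},\dots,Y_{t+r}),\qquad r<t\le n-r. \tag{2}$$

A *curve estimator* is any measurable function of (2). It may depend on the fixed positive constants in the following assumptions.

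**Assumption 1.** The errors $e_i$ are independent and have median 0. Their densities satisfy $f_i\ge c_1$ on $[-\delta,\delta]$, where $c_1\delta<1/2$.

**Assumption 2.** $g$ is twice differentiable on $[0,1]$, with $|g'|\le L$ and $|g''|\le M$.

**Assumption 3.** $f_i\le A$ for all $i$, where $A>c_1$.

Let $\mathcal E$ be the class of joint error laws satisfying Assumption 1, and let $\mathcal I$ be its iid subclass. Write $\mathcal E_A$ and $\mathcal I_A$ when Assumption 3 is added. For any of these classes $\mathcal C$ and $k=0,1$, let $R_k(\mathcal C)$ be the infimum of the $\varepsilon>0$ for which some curve estimator $T$ satisfies

$$P\Big\{\sup_{0\le x\le1}|T(x)-g^{(k)}(x)|>\varepsilon\Big\}\le\frac14$$

for all error laws in $\mathcal C$ and all $g$ satisfying Assumption 2. Put

$$\rho_n=(\log n/n)^{1/5},\qquad h_*=(n^2\log n)^{1/3}.$$

**Theorem 2.1.** *Suppose $h/\log n\to\infty$, and let $T_n$ be any sequence of real-valued curve estimators. There are a line $g(x)=\theta+Lx/2$ and a density $f$ satisfying Assumption 1, neither depending on $n$, such that for iid errors with density $f$,*

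$$\limsup_{n\to\infty}P\Big\{|T_n-g(1/2)|\ge\frac{Lh}{600\,n}\Big\}\ge\frac12 .$$

**Theorem 2.2.** *We have*

$$R_0(\mathcal I)\asymp R_0(\mathcal E)\asymp\frac hn+\rho_n^2,\qquad R_1(\mathcal E)\asymp\sqrt{\frac hn}+\rho_n .$$

*If $h\le n^{4/5}$, then $R_1(\mathcal I)\asymp R_1(\mathcal I_A)\asymp\rho_n$.*

**Theorem 2.3.** *There are positive constants $K,\kappa,C_0$, depending only on $c_1,\delta,L,M,A$ and satisfying $C_0\kappa^3\le1/20$, with the following properties.*

(i) *If $h\ge Kh_*$, then*

$$R_0(\mathcal E_A)\asymp h/n,\qquad R_1(\mathcal E_A)\asymp\sqrt{h/n},\qquad R_0(\mathcal I_A)\gtrsim(h/n)^{3/2}.$$

(ii) *If $h\le\kappa h_*$, then $R_0(\mathcal I_A)\asymp\rho_n^2$. If also $h\ge n\rho_n^2$, then*

$$R_0(\mathcal E_A)=O(\varepsilon_n),\quad R_1(\mathcal E_A)=O(\sqrt{\varepsilon_n}),\qquad\text{where }\ \varepsilon_n=\Big(\frac{e^{C_0h^3/n^2}\log n}{n\sqrt h}\Big)^{2/7}.$$

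**Remark 1.** For $h\ge h_*$, Yang's argument gives the rate $h/n$ for $\tilde g_{n,h}$. It gives the rate $\sqrt{h/n}$ for the difference quotient with step $\sqrt{h/n}$, taken backward near $x=1$. By Theorem 2.2, no curve estimator improves the order of either over $\mathcal E$.

**Remark 2.** Apart from logarithms, $R_1(\mathcal E_A)$ is at most $n^{-11/60}$ when $h$ is just below $\kappa h_*$, and is of order $n^{-1/6}$ when $h$ is just above $Kh_*$. Thus a constant factor in $h$ costs a power of $n$.

**Remark 3.** The density constructed in Theorem 2.1 is unbounded. For $h\asymp n^{2/3}$ this cannot be avoided in general, since the iid estimator in Theorem 2.3(ii) does not depend on $A$.

**Remark 4.** We do not determine the exact rates over $\mathcal E_A$ for $n\rho_n^2\ll h<Kh_*$, the order of $R_0(\mathcal I_A)$ for $h>\kappa h_*$, or the iid derivative rates for $h>n^{4/5}$.

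## 3. Proofs

The letters $c,C$ denote positive constants depending only on those in the assumptions, and $n$ is large. Write $\mathrm{TV}$ for total variation distance and $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so that $\mathrm{TV}\le H$. Several lower bounds use the two-point principle. Suppose two laws, or mixtures of laws, are at total variation distance $v$ and their target values differ by $2t$. Then under one of them any given estimator errs by at least $t$ with probability at least $(1-v)/2$.

Fix $\delta'>\delta$ with $\mu:=1/2-c_1\delta'>0$. In Lemmas 3.1–3.3 we assume $h\to\infty$ and set

$$g_0(x)=Lx/2,\qquad\Delta=L/(2n),\qquad\ell=\lfloor r/24\rfloor,\qquad d=\ell\Delta .$$

Thus $g_0(x_i)=i\Delta$, $d\sim Lh/(96n)$ and $6d\le r\Delta/4$. For $a>0$ put

$$a_0=c_1+a,\qquad b_n(a)=2n\exp\{-h(ar\Delta)^2/8\}.$$

Let $\Omega$ be the set of sequences $y=(y_i)_{i\in\mathbb Z}$ such that $|m_t(y)-t\Delta|\le r\Delta/2$ for $r<t\le n-r$. Coordinates outside $\{1,\dots,n\}$ affect neither $\Omega$ nor the curve.

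**Lemma 3.1.** (i) *Let $y\in\Omega$, and obtain $y'$ by permuting the coordinates in a finite set $S$. If $|y_i-i\Delta|\le6d$ and $|y_i'-i\Delta|\le6d$ for all $i\in S$, then $m_t(y')=m_t(y)$ for every $t$. In particular, $y'\in\Omega$.*

(ii) *Let $Y_1,\dots,Y_n$ be independent, with continuous laws satisfying*

$$|P\{Y_i\le i\Delta+y\}-\tfrac12-a_0y|\le6a_0d\qquad(|y|\le2r\Delta). \tag{3}$$

*Then $P(\Omega^c)\le b_n(a)$.*

*Proof.* (i) Fix $t$ and put $m=m_t(y)$. If $i\in S$ and $i<t-r$, both $y_i$ and $y_i'$ are below $m$. If $i\in S$ and $i>t+r$, both are above $m$. The permutation preserves the numbers of coordinates in $S$ below and above $m$. It therefore preserves these numbers within the window $[t-r,t+r]$. So the new window has at most $r$ values on either side of $m$, and its median is $m$.

(ii) By (3), the average of $P\{Y_i\le t\Delta+r\Delta/2\}$ over the window is at least $1/2+a_0r\Delta/4$. The inequality of Hoeffding (1963) gives

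$$P\{m_t>t\Delta+r\Delta/2\}\le\exp\{-h(a_0r\Delta)^2/8\}.$$

The lower tail has the same bound. Sum over $t$. ■

**Lemma 3.2.** *Let $f$ be a density with median 0, equal to $c_1$ for $|y|<d$ and to $a_0$ for $d\le|y|\le2r\Delta$. Put $\alpha=d^{-1}(1_{[d,2d]}-1_{[-2d,-d]})$ and*

$$f_s(y)=f(y)+s\Big\{\alpha(y)-\frac1\ell\sum_{u=3\ell+1}^{4\ell}\alpha(y+u\Delta)\Big\},\qquad0\le s\le d\min(c_1,a/4).$$

*Then $f_s$ is a density with median $s/c_1$, and $|f_s-f|\le\frac a2\,1_{\{d\le|y|\le6d\}}$. If $Q_s$ is the law of the curve when the $Y_i-i\Delta$ are iid with density $f_s$, then*

$$\mathrm{TV}(Q_s,Q_0)\le Csa^{-1}(n/h)^{3/2}+2b_n(a). \tag{4}$$

*Proof.* Each function $\alpha(\cdot+u\Delta)$ has integral 0 and is supported in $[-6d,-d]$. Hence the distribution function of $f_s$ equals $1/2+c_1y-s$ on $[-d,d]$. Together with $|\alpha|\le1/d$, this gives the first assertions. The left side of (3) is at most $ad+2s$, so Lemma 3.1(ii) applies for every $s$.

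Extend the independent observations to all $i\in\mathbb Z$. Put

$$p_i(y)=f_s(y-i\Delta),\qquad\alpha_i(y)=\alpha(y-i\Delta),\qquad\beta_i=|\alpha_i|/2,$$

so that $\int\alpha_i=0$ and $\int\beta_i=1$. For a function $\phi$ write $[\phi]_i=\phi(Y_i)/p_i(Y_i)$.

Let $\Phi$ be the indicator that $Y\in\Omega$ and the curve lies in a given Borel set. Since $\partial_sp_i=\ell^{-1}\sum_u(\alpha_i-\alpha_{i-u})$,

$$\frac{\partial}{\partial s}E_s\Phi=\frac1\ell\sum_{(i,j)}E_s\big\{\Phi\,([\alpha_i]_i-[\alpha_i]_j)\big\}. \tag{5}$$

The sum is over the at most $2n\ell$ pairs with $3\ell<j-i\le4\ell$ and at least one index in $\{1,\dots,n\}$. A bracket involving an outside index contributes zero, since it is centered and independent of $\Phi$. For each pair, $p_i$ and $p_j$ are at least $a/2$ on the support of $\alpha_i$.

That support lies within $6d$ of both $i\Delta$ and $j\Delta$. By Lemma 3.1(i), $\Phi$ is symmetric in $(y_i,y_j)$ when both belong to it. So $\Phi$ has the same integral against $\alpha_i(y_i)\beta_i(y_j)$ as against $\beta_i(y_i)\alpha_i(y_j)$, that is,

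$$E_s\{\Phi\,[\alpha_i]_i[\beta_i]_j\}=E_s\{\Phi\,[\beta_i]_i[\alpha_i]_j\}.$$

Therefore (5) equals $E_s(\Phi W)$, where

$$W=\frac1\ell\sum_{(i,j)}\big\{[\alpha_i]_i\,(1-[\beta_i]_j)-(1-[\beta_i]_i)\,[\alpha_i]_j\big\}.$$

Each of the four factors has mean 0 and variance at most $4/(ad)$. Summands belonging to different pairs are therefore orthogonal, and

$$E_sW^2\le\frac{Cn\ell}{\ell^2(ad)^2}\le Ca^{-2}(n/h)^3 .$$

Apply the Cauchy–Schwarz inequality, integrate in $s$, and add the two probabilities of $\Omega^c$. This gives (4). ■

**Proof of Theorem 2.1.** Let $\chi$ be the uniform density on $\delta'<|y|<\delta'+1$. Put $\varphi_0=c_11_{[-\delta',\delta']}+2\mu\chi$, $\theta_0=0$ and $n_0=1$. We construct densities $\varphi_k$ for $Y_i-g_0(x_i)$, with medians $\theta_k$, such that $\varphi_k\ge c_1$ on $[-\delta',\delta']$ and $\varphi_k=c_1$ near $\theta_k$.

Given $\varphi_{k-1}$ and $n_{k-1}$, set $\mu_k=2^{-k}\mu/n_{k-1}$. For large $n$, subtract $\mu_k\chi$ and spread the mass $\mu_k$ uniformly on $d\le|y-\theta_{k-1}|\le2r\Delta$. The median remains $\theta_{k-1}$. After translation, Lemma 3.2 applies with $a\asymp\mu_kn/h$ and $s=c_1d/2$. It provides two densities of the required kind, with medians $\theta_{k-1}$ and $\theta_{k-1}+d/2$. The laws of their curves are at distance at most

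$$C\mu_k^{-1}\sqrt{h/n}+4n\exp(-c\mu_k^2h), \tag{6}$$

which tends to 0 as $n\to\infty$.

Choose $n=n_k>n_{k-1}$ so large that (6) is at most $1/k$ and $4s\le\mu_k$. Writing $d_k$ for the corresponding $d$, require also $d_1\le\delta'-\delta$ and, for $k>1$, $d_k\le d_{k-1}/10$. Under one of the two densities, which we take as $\varphi_k$,

$$P\{|T_{n_k}-L/4-\theta_k|\ge d_k/4\}\ge\tfrac12-\tfrac1k. \tag{7}$$

Since $\|\varphi_k-\varphi_{k-1}\|_1\le3\mu_k$, the densities converge in $L^1$ to a density $\varphi$, and $n_k\|\varphi-\varphi_k\|_1\to0$. Its median is $\theta=\lim\theta_k$, where $0\le\theta\le d_1$ and $|\theta-\theta_k|\le d_k/18$. Hence $f=\varphi(\cdot+\theta)$ satisfies Assumption 1.

For this $f$ and $g=g_0+\theta$, the law of the sample of size $n_k$ is within $o(1)$ in total variation of the law in (7). Thus $P\{|T_{n_k}-g(1/2)|\ge d_k/6\}\ge1/2-o(1)$. Finally, $d/6\ge Lh/(600n)$ for large $n$. ■

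In the next lemma the error laws vary with $i$. A random change in one group of errors conceals a change of the medians in another group.

**Lemma 3.3.** *Let $a=\mu/(2r\Delta)$ or $a=(A-c_1)/2$, and put $w=\sqrt{h/n}$. There is a function $g_1$ satisfying Assumption 2 with*

$$(g_1-g_0)(1/2)\ge cw^2,\qquad(g_1-g_0)'(1/2)\ge cw.$$

*There are also two priors on error laws in $\mathcal E$, with all densities at most $c_1+2a$, for which the resulting laws $Q_0,Q_1$ of the curve under $g_0,g_1$ satisfy*

$$\mathrm{TV}(Q_0,Q_1)\le C\Big(\frac{wn^2}{ah^3}\Big)^{1/2}+2b_n(a). \tag{8}$$

*Proof.* *Construction.* Fix a constant $\sigma>0$ with $4\sigma\le a/a_0$ for all large $n$. Take a smooth $\phi\ge0$ supported in $[-1,1]$, with $\phi(0)>0$ and $\phi'(0)>0$. Put $v(x)=cw^2\phi((x-1/2)/w)$ and $g_1=g_0+v$. For small $c$, Assumption 2 holds and $\eta_i:=v(x_i)/(2d)\in[0,\sigma]$.

Let $I_j=\{j\ell+1,\dots,(j+1)\ell\}$ and $V_j=(jd,(j+1)d]$. Let $\mathcal J$ be the set of $j$ such that $\eta_i\ne0$ for some $i\in I_j$. Then $|\mathcal J|\le Cwn/h$. Write $\bar\eta_j$ for the average of $\eta_i$ over $I_j$. Let $\xi_j$, $j\in\mathcal J$, be independent with a fixed density $\pi$ supported in $[1/2-\sigma,1/2+\sigma]$, where $\sqrt\pi$ is Lipschitz on $\mathbb R$.

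Start with the density $f(y-i\Delta)$ for $Y_i$, where

$$f=c_11_{[-\delta',\delta']}+a1_{[-\mu/a,\mu/a]}.$$

Note that $f=a_0$ on $[-2r\Delta,2r\Delta]$. Under hypothesis $\omega\in\{0,1\}$, modify the density of $Y_i$ for each $j\in\mathcal J$ and $i\in I_j\cup I_{j+4}$. Give it the value $2a_0(1-q)$ on $V_{j-1}$ and $2a_0q$ on $V_{j+2}$, where

$$q=\tfrac12+\omega\eta_i\quad(i\in I_j),\qquad q=\xi_j-\omega\bar\eta_j\quad(i\in I_{j+4}).$$

For $i\in I_j$, the two possible modifications concern the disjoint sets $V_{j-1}\cup V_{j+2}$ and $V_{j-5}\cup V_{j-2}$. The first moves mass $\omega a_0v(x_i)$ upward across $V_j\cup V_{j+1}$, where the density remains $a_0$. The second takes place entirely below $V_j$. So $Y_i$ has median exactly $g_\omega(x_i)$, whatever the $\xi_j$.

All modified values lie in $[c_1,c_1+2a]$, and $v\le\delta'-\delta$. Hence the errors have the required properties. Condition (3) also holds, since its left side is at most $2ad$.

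*Reduction to counts.* For $j\in\mathcal J$ define the disjoint sets

$$S_j=\{i\in I_j\cup I_{j+4}:Y_i\in V_{j-1}\cup V_{j+2}\}.$$

Let the *reduced data* consist of the sets $S_j$, the unordered responses in each $S_j$, and all other responses with their indices. By Lemma 3.1(i), sorting within each $S_j$ does not change the curve on $\Omega$. Thus $\mathrm{TV}(Q_0,Q_1)$ exceeds the distance between the laws of the reduced data by at most $2b_n(a)$.

The joint law of the sets $S_j$ and the other responses depends on neither $\omega$ nor the $\xi_j$. Given these variables, the groups are independent. In group $j$ the number of responses in $V_{j+2}$ is sufficient, because responses are uniform within each of the two intervals.

Write this number as $X+Z$, where $X$ comes from $I_j$ and $Z$ from $I_{j+4}$. Put $\nu=|S_j\cap I_{j+4}|$. Conditionally, $X$ and $Z$ are independent. Moreover $Z$ is binomial with $\nu$ trials and a random success probability of density $\pi_\omega=\pi(\cdot+\omega\bar\eta_j)$.

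*Comparison of the counts.* Let $U$ be independent and uniform on $[0,1]$. On the interval $[k/(\nu+1),(k+1)/(\nu+1))$, the variable $(Z+U)/(\nu+1)$ has density $E\pi_\omega(D_k)$, where $D_k$ has the Beta$(k+1,\nu-k+1)$ law. For $x$ in this interval,

$$\Big(\sqrt{E\pi_\omega(D_k)}-\sqrt{\pi_\omega(x)}\Big)^2\le CE(D_k-x)^2\le\frac C{\nu+1}.$$

Convolution does not increase $H$. Hence the law of $(X+Z+U)/(\nu+1)$ is within squared Hellinger distance $C/(\nu+1)$ of the law of $\xi_j-\omega\bar\eta_j+X/(\nu+1)$.

Now use the convexity of $H^2$ and the bound $H^2(\pi,\pi(\cdot-t))\le Ct^2$. They show that the latter law is within squared distance

$$\frac C{(\nu+1)^2}\,E_\omega\Big[\big\{X-(\nu+1)(\tfrac12+\omega\bar\eta_j)\big\}^2\,\Big|\,S_j\Big] \tag{9}$$

of the law of $\xi_j+1/2$, which does not depend on $\omega$.

Put $\lambda=E\nu=2a_0d\ell$. Unconditionally, $E_\omega X=\lambda(1/2+\omega\bar\eta_j)$, and both $X$ and $\nu$ have variance at most $\lambda$. In particular $P\{\nu<\lambda/2\}\le4/\lambda$. Use $H^2\le2$ on this event and the preceding bounds on its complement. It follows that the expected conditional squared Hellinger distance between the two laws of $X+Z$ is at most $C/\lambda$.

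Since $H^2$ is subadditive over products, the laws of the reduced data satisfy

$$H^2\le C|\mathcal J|/\lambda\le Cwn^2/(ah^3).$$

This proves (8). ■

For the upper bounds, put $B_j=\{(j-1)h+1,\dots,jh\}$ for $j\le n/h$. Let $z_j$ be the central design point of $B_j$, and let $Z_j=\tilde g_{n,h}(z_j)$. Define

$$\zeta_j(p)=\operatorname{med}\{e_i+p(x_i-z_j):i\in B_j\}.$$

We shall mark some pairs $(J,\gamma)$, consisting of an interval and a function, with $+$ or $-$. Given $\varepsilon>0$, the mark $+$ is *wrong for $g$* if $\gamma\le g-\varepsilon$ throughout $J$. The mark $-$ is *wrong for $g$* if $\gamma\ge g+\varepsilon$ throughout $J$.

**Lemma 3.4.** *For small $\varepsilon$, divide $[0,1]$ into $\lceil\varepsilon^{-1/2}\rceil$ equal cells $J$. Consider the lines $\gamma$ with coefficients in $\varepsilon\mathbb Z$ and absolute slope at most $L+1$. Suppose every such pair with $|\gamma-g|\le(M+3)\varepsilon$ on $J$ is marked. If $g$ and $\hat g$ satisfy Assumption 2 and no mark is wrong for either, then*

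$$\|\hat g-g\|_\infty\le C\varepsilon,\qquad\|\hat g'-g'\|_\infty\le C\sqrt\varepsilon .$$

*Proof.* Raise a tangent of $g$ in $J$ by $(M/2+2)\varepsilon$ and round its coefficients. This gives a line with $\varepsilon\le\gamma-g\le(M+3)\varepsilon$ on $J$, whose mark must be $+$. Hence $\hat g-g<(M+4)\varepsilon$ somewhere in $J$. By the symmetric argument and continuity, every cell contains a point where $|\hat g-g|\le(M+4)\varepsilon$.

Apply the mean value theorem to such points in cells two apart. Since $|\hat g''-g''|\le2M$, we get $|\hat g'-g'|\le C\sqrt\varepsilon$ everywhere. Integration within each cell gives the other bound. ■

The estimator associated with a marking is any $\hat g$ satisfying Assumption 2 for which no mark is wrong, or 0 if there is none. Only countably many markings can occur below, so the choice is measurable.

**Lemma 3.5.** *Suppose Assumptions 1 and 2 hold, the errors are iid, and $n\rho_n^2\le h\le n^{4/5}$. There is a piecewise linear curve estimator $\bar g$, using only the $Z_j$ with $j\equiv1\pmod4$, such that with probability tending uniformly to 1,*

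$$\|\bar g'-g'\|_\infty\le C\rho_n,\qquad\|\bar g-g-\psi(g')\|_\infty\le C\rho_n^2 .$$

*Here $\bar g'$ is the slope of the relevant piece, and $\psi$ is a nonrandom function with $|\psi|\le\delta$ and Lipschitz constant at most $h/n$.*

*Proof.* Divide $[0,1]$ into $\lceil1/\rho_n\rceil$ equal cells. A cell $J$, with center $x_J$, contains $N\asymp n\rho_n/h\to\infty$ of the permitted blocks. On $J$, let $\bar g$ be the least squares line through their points $(z_j,Z_j)$. With $p=g'(x_J)$, Taylor's formula gives

$$Z_j=g(x_J)+p(z_j-x_J)+\zeta_j(p)+O(\rho_n^2). \tag{10}$$

The variables $\zeta_j(p)$ are iid. The average distribution function of the $h$ terms defining $\zeta_j(p)$ has density at least $c_1$ on $[-\delta/2,\delta/2]$. It equals $1/2$ at a point $m$ with $|m|\le Lh/n$. By Hoeffding's inequality,

$$P\{|\zeta_j(p)-m|>t\}\le2e^{-2c_1^2ht^2}\qquad(0<t\le\delta/3).$$

Clip $\zeta_j(p)$ to $[-\delta/4,\delta/4]$, and let $\psi(p)$ be the mean of the clipped variable. Then $\psi$ has the stated properties, and the centered clipped variables are sub-Gaussian with variance proxy $C/h$. With probability tending to 1, no clipping occurs in any cell.

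The values of $\bar g$ at the ends of $J$, and $\rho_n$ times its slope, are linear forms in the $Z_j$ with coefficients $O(1/N)$. By (10) and a union bound over cells, they differ from the corresponding quantities for the line $g(x_J)+p(x-x_J)+\psi(p)$ by

$$O\big(\rho_n^2+\sqrt{\log n/(Nh)}\big)=O(\rho_n^2),$$

with probability tending to 1. Finally, $|\psi(g'(x))-\psi(p)|\le C\rho_nh/n\le C\rho_n^2$ on $J$. ■

**Proof of Theorem 2.2.** *Lower bounds.* We first recall the standard argument for the raw data (Stone, 1982; Tsybakov, 2009, Chapter 2), which gives

$$R_0(\mathcal I_A)\ge c\rho_n^2,\qquad R_1(\mathcal I_A)\ge c\rho_n. \tag{11}$$

Take $f(y)=c_1\exp\{-\lambda(|y|-\delta)_+\}$, with $\lambda$ chosen to make $f$ a density. A small shift $v$ has Kullback divergence at most $Cv^2$ from $f$. Take $N=\lfloor1/\rho_n\rfloor$ disjoint smooth bumps of width $\rho_n$ and height $c'\rho_n^2$. Each gives a sample law with divergence at most $Cc'^2\log n$ from the law for $g=0$. For small $c'$ this is at most $(\log N)/10$. By Fano's inequality, any rule for identifying the bump then has maximal error probability at least $9/10-o(1)$. In the uniform norm the bumps are $c\rho_n^2$ apart and their derivatives are $c\rho_n$ apart. This proves (11).

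The other lower bounds are needed only when $h\ge n\rho_n^2$. The two densities compared in (6), with $k=1$, give $R_0(\mathcal I)\ge ch/n$. In Lemma 3.3 take $a=\mu/(2r\Delta)\asymp n/h$. Then (8) is at most $C(wn/h^2)^{1/2}+4ne^{-ch}\to0$. Hence $R_1(\mathcal E)\ge c\sqrt{h/n}$.

*Upper bounds.* Use Lemma 3.4 with $\varepsilon=K_1(h/n+\rho_n^2)$, where $K_1\ge2L$ is large. In each cell $J$ choose an odd number $N\ge cn\sqrt\varepsilon/h$ of blocks. Mark $(J,\gamma)$ with $+$ if the median of their values $\gamma(z_j)-Z_j$ is positive, and with $-$ otherwise. Since $|Z_j-g(z_j)-\zeta_j(0)|\le Lh/n\le\varepsilon/2$, no mark is wrong for $g$ provided that

$$|\operatorname{med}_j\zeta_j(0)|<\varepsilon/2\quad\text{in every cell.} \tag{12}$$

If $h\ge n^{3/4}$, Hoeffding's inequality gives $P\{|\zeta_j(0)|\ge\varepsilon/2\}\le2\exp(-cn^{1/4})$. So (12) has probability tending to 1.

Suppose $h<n^{3/4}$. The derivative of $P\{\mathrm{Bin}(h,q)>r\}$ in $q$ is $h\binom{2r}r\{q(1-q)\}^r$. This is at least $c\sqrt h$ for $|q-1/2|\le h^{-1/2}/4$. Therefore

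$$P\{\pm\zeta_j(0)<\varepsilon/2\}\ge\tfrac12+c\min(1,\varepsilon\sqrt h)$$

for either sign. By Hoeffding's inequality, (12) fails in a given cell with probability at most $2\exp\{-c\min(N,Nh\varepsilon^2)\}$. Here $N\ge cn^{1/8}$ and $Nh\varepsilon^2\ge cK_1^{5/2}\log n$. For large $K_1$, (12) again has probability tending to 1.

Lemma 3.4 now gives both upper bounds over $\mathcal E$. The bound $R_1(\mathcal I)=O(\rho_n)$ follows from these when $h\le n\rho_n^2$, and from Lemma 3.5 when $n\rho_n^2\le h\le n^{4/5}$. ■

The last lemma uses the overlap of the windows to read comparisons involving single observations. The power $\varepsilon^3$ in it reflects the cube root phenomenon familiar from binary response models (Kim and Pollard, 1990).

**Lemma 3.6.** *Suppose Assumptions 1–3 hold, $h\to\infty$, and $0<\varepsilon\le h^{-1/2}$. Let $\gamma$ be a nonrandom function on an interval $J\subset[0,1]$. There is a rule that either marks $(J,\gamma)$ or leaves it unmarked. It uses only the curve, does not depend on the observations in blocks $B_j$ with $j\equiv1\pmod4$, and has the following properties.*

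(i) *It gives a mark that is wrong for $g$ with probability at most $n^{-3}$.*

(ii) *For suitable constants $K_0,C_0$, it gives no mark with probability at most $n^{-3}$, provided $|\gamma-g|\le h^{-1/2}$ on $J$ and*

$$n|J|\sqrt h\,\varepsilon^3\ge K_0e^{C_0h^3/n^2}\log n. \tag{13}$$

*Proof.* Put $\tau_i=\operatorname{med}(Y_{i-h},\dots,Y_{i-1})=m_{i-r-1}$. Almost surely the responses are distinct, and then

$$\tau_{i+1}>\tau_i\iff Y_{i-h}\le\tau_i<Y_i,\qquad\tau_{i+1}<\tau_i\iff Y_i<\tau_i\le Y_{i-h}. \tag{14}$$

Call $i$ a *candidate* if $x_i\in J$ and $i\in B_j$ for some $j\equiv0\pmod4$. Call a candidate *usable* if

$$\tau_i<\tau_{i-h}<\tau_{i-h+1}\quad\text{and}\quad|\tau_i-\gamma(x_i)|\le\varepsilon/2 .$$

This event is visible from the curve and depends only on $Y_{i-2h},\dots,Y_{i-1}$. On it, (14) gives $Y_{i-h}>\tau_{i-h}>\tau_i$. Hence $Y_i<\tau_i$ exactly when $\tau_{i+1}<\tau_i$, so the curve reveals whether $Y_i<\tau_i$.

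Let $N=\lceil6c_1^{-2}\varepsilon^{-2}\log n\rceil$. If fewer than $N$ indices are usable, give no mark. Otherwise give $+$ if $Y_i<\tau_i$ for more than half of the first $N$ usable indices, and $-$ if not. No block with $j\equiv1\pmod4$ is involved.

(i) Suppose $\gamma\ge g+\varepsilon$ on $J$. At a usable index,

$$P\{Y_i<\tau_i\mid Y_1,\dots,Y_{i-1}\}\ge\tfrac12+\tfrac12c_1\varepsilon .$$

Apply the martingale form of Hoeffding's inequality, stopped at the $N$th usable index. The probability of the mark $-$ is at most $\exp(-Nc_1^2\varepsilon^2/2)\le n^{-3}$. The other case is symmetric.

(ii) Fix a candidate $i$ and put $y_0=g(x_i)$. With probability at least $c$,

$$Y_{i-2h}<y_0-\delta/2\quad\text{and}\quad Y_{i-h}>y_0+\delta/2 .$$

Condition on two such values. Then $\tau_{i-h}$ and $\tau_i$ are independent, and each involves $2r$ free observations.

Let $|y-y_0|\le3h^{-1/2}$. The conditional density of either median at $y$ is a sum of $2r$ terms. Each term is the density of one free observation, which is at least $c_1$, times the probability that exactly $k$ of the other $\nu=2r-1$ are below $y$. Here $k=r-1$ for $\tau_{i-h}$ and $k=r$ for $\tau_i$.

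By Assumption 3, the probabilities $q_j=P\{Y_j<y\}$ satisfy $|q_j-1/2|\le A(3h^{-1/2}+2Lh/n)$. By the inequality of arithmetic and geometric means, the probability of exactly $k$ successes is at least

$$\binom\nu k\prod_jq_j^{k/\nu}(1-q_j)^{1-k/\nu}\ \ge\ \frac c{\sqrt h}\prod_j\{4q_j(1-q_j)\}^{1/2}\ \ge\ \frac c{\sqrt h}\,e^{-Ch^3/n^2}.$$

Both conditional densities are thus at least $c\sqrt h\,e^{-Ch^3/n^2}$ in the stated range.

If $|\tau_i-\gamma(x_i)|\le\varepsilon/2$ and $2h^{-1/2}\le\tau_{i-h}-y_0\le3h^{-1/2}$, then $i$ is usable by (14). So every candidate is usable with probability at least

$$p=c\,\varepsilon\sqrt h\,e^{-C_0h^3/n^2}.$$

By (13), $pn|J|\ge cK_0\varepsilon^{-2}\log n\ge cK_0h\log n$.

The candidates fall into $h$ residue classes modulo $4h$. Each class contains at least $n|J|/(8h)$ candidates, whose usability events are independent. By Chernoff's bound, a given class has fewer than $pn|J|/(16h)$ usable indices with probability at most $\exp\{-pn|J|/(64h)\}$. For large $K_0$ this is at most $n^{-4}$, and $pn|J|/16\ge N$. A union bound over the classes proves (ii). ■

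**Proof of Theorem 2.3.** (i) Take $a=(A-c_1)/2$. If $K$ is large and $h\ge Kh_*$, then $b_n(a)\to0$ and (8) tends to 0. Lemma 3.3 gives the lower bounds over $\mathcal E_A$, and Theorem 2.2 gives the upper bounds.

For $\mathcal I_A$, apply Lemma 3.2 with

$$f=c_11_{[-\delta',\delta']}+a1_{\{d\le|y|\le d+\mu/a\}},\qquad s=c'(h/n)^{3/2}.$$

For small $c'$, (4) is at most $1/4$. The two regression functions are $g_0$ and $g_0+s/c_1$, and both error laws belong to $\mathcal I_A$. The two-point principle gives the claim.

(ii) Choose $\kappa<\min(1,K)$ with $C_0\kappa^3\le1/20$, so that $e^{C_0h^3/n^2}\le n^{1/20}$. In view of Theorem 2.2 and (11), we need only prove the upper bounds for $h\ge n\rho_n^2$.

For $\mathcal E_A$, use Lemma 3.4 with $\varepsilon=K_2\varepsilon_n$. The cells have length at least $\sqrt\varepsilon/2$, so (13) holds for large $K_2$. Also

$$\varepsilon\sqrt h\le n^{-1/21+1/70+o(1)}\to0 .$$

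Apply the rule of Lemma 3.6 to the lines with $|\gamma(0)-m_{r+1}|\le2L+3$. With probability tending to 1 we have $|m_{r+1}-g(0)|\le1$. On this event the pairs examined include all those required by Lemma 3.4, and they lie in a nonrandom set of $O(\varepsilon^{-5/2})=O(n^2)$ pairs. By a union bound, with probability tending to 1, all required pairs are marked and no mark is wrong for $g$. Lemma 3.4 gives both bounds.

For $\mathcal I_A$, put $\varepsilon=\rho_n^2$ and divide $[0,1]$ into $\lceil h/(n\varepsilon)\rceil$ equal cells $J$. On each cell $\psi(g')$ varies by $O(\varepsilon)$. By Lemma 3.5, with probability tending to 1,

$$|\bar g-g-\psi_J|\le C_1\varepsilon\quad\text{on every }J, \tag{15}$$

for constants $\psi_J$ with $|\psi_J|\le\delta$.

Condition on the blocks used by $\bar g$, and suppose (15) holds. Apply Lemma 3.6, whose rule is independent of these blocks, to the functions $\gamma_k=\bar g+k\varepsilon$ for integers $|k|\le n$. We have $\varepsilon\sqrt h\to0$. Condition (13) holds because

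$$n|J|\sqrt h\,\varepsilon^3\ge cn^2h^{-1/2}\varepsilon^4\ge cn^{1/15}.$$

Hence, with probability tending to 1, the following two statements hold in every cell:

- No $\gamma_k$ with $k\varepsilon+\psi_J\le-(C_1+1)\varepsilon$ is marked $+$.
- Some $\gamma_k$ with $(C_1+1)\varepsilon\le k\varepsilon+\psi_J\le(C_1+2)\varepsilon$ is marked $+$.

Estimate $g$ on $J$ by the $\gamma_k$ marked $+$ with the least $k$, or by 0 if there is none. By (15), the error is at most $(2C_1+2)\rho_n^2$ with probability tending to 1. This estimator does not depend on $A$. ■
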